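# A Dimension-Free Sum Rule for the Almost-Sure Stability of SGD

Claude

*Autonomous unpublished manuscript*

## Abstract

The preference of stochastic gradient descent (SGD) for flat minima is usually explained by showing that the second moment of its linearized dynamics diverges at sharp ones. But the second moment can diverge while almost every run converges. Individual runs are governed by a Lyapunov exponent, which has no general formula. We prove an inequality that ties this exponent to the loss geometry for arbitrary positive semidefinite per-sample Hessians, in every dimension and at every batch size. The almost surely stable learning rates above the mean-square threshold have total logarithmic length at most $\log K$, where $K=(1+\sqrt{1-\theta^2})/\theta^2$ and $\theta\in(0,1]$ is an explicit ratio of curvatures. For rank-one Hessians of equal norm, $K<7.5$ however the Hessians are arranged, and $K\to1$ far from the critical batch size on either side. The order $\theta^{-2}$ is optimal, and exact almost-sure stability is undecidable. Finally, we show that nonlinear SGD with a randomly perturbed learning rate almost surely avoids every regular minimum whose top Hessian eigenvalue or Hessian trace exceeds an explicit dimension-free bound.

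## 1 Introduction

Gradient descent with learning rate $\eta$ is repelled by a minimum whose Hessian $H$ has top eigenvalue $\lambda_1(H)>2/\eta$. A large literature seeks the corresponding statement for SGD, in order to explain why large learning rates and small batches lead to flat solutions. Its conclusions take forms such as $\lambda_1(H)\lesssim 1/\eta$ and $\operatorname{tr}H\lesssim B/\eta$, where $B$ is the batch size.

These conclusions are derived from *mean-square* stability, which SGD does not need in order to converge. A growing second moment may be carried entirely by exponentially unlikely sequences of batches. To exclude a minimum, one must show that typical runs leave it. This calls for a lower bound on the Lyapunov exponent of a product of noncommuting matrices with eigenvalues of both signs.

This paper proves such a bound. We treat the learning rate as a complex variable. Mean-square stability controls the dynamics on a disk in the complex plane, and sharpness prescribes a derivative at one boundary point of that disk. Potential theory then limits how many real learning rates outside the disk can be stable.

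**Contributions:**

- We prove a sum rule for the almost surely stable learning rates (Theorem 1). It assumes nothing about commutativity, incoherence or the distribution of the data. It yields bounds on both $\lambda_1(H)$ and $\operatorname{tr}H$ (Corollary 1).
- We show that its dependence on the geometry has the optimal order, that stable windows occur arbitrarily far above the threshold, and that no computable exact criterion exists (Theorem 2).
- We show that random jitter in the learning rate removes all distant windows (Theorem 3).
- We deduce that nonlinear SGD with jitter almost surely avoids all sufficiently sharp regular minima at once (Theorem 4).

**Related Work:** Mean-square conditions were developed by Défossez & Bach (2015), Wu et al. (2018; 2022), Ma & Ying (2021) and Wu & Su (2023). Our starting point is Dexter et al. (2024), who ask how the arrangement of the per-sample Hessians determines stability and give a divergence condition based on a coherence measure. Mulayoff & Michaeli (2024) give the exact mean-square threshold.

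The gap between moments and sample paths was observed for adaptive filters by Nascimento & Sayed (2000) and for SGD by Ziyin et al. (2023). Gürbüzbalaban et al. (2021) compute the exponent for isotropic Gaussian data. Chemnitz & Engel (2024) prove, for batch size one, that its sign decides whether SGD can accumulate at a regular minimum. The gap also matters in recent studies of language models. Meterez et al. (2026) remark that the two notions nearly coincide for most processes, while Cai et al. (2026) caution that a single-trajectory threshold need not equal the mean-square one. We know of no earlier dimension-free comparison for arbitrary Hessians.

Bounding Lyapunov exponents by subharmonicity goes back to Herman (1983); see also Craig & Simon (1983), and Lemm & Sutter (2020) for an approach through matrix inequalities. Our Lemma 2 is in the tradition of Beurling's (1933) harmonic measure estimates and Julia's boundary lemma.

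## 2 Problem Formulation

Consider the loss $\frac1n\sum_{i=1}^n\ell_i(w)$ with $\ell_i\in C^2(\mathbb R^d)$, and the iteration

$$w_t=w_{t-1}-\frac{\eta\,\xi_t}{B}\sum_{i\in\mathcal S_t}\nabla\ell_i(w_{t-1}).\tag{1}$$

The batches $\mathcal S_t$ are i.i.d. They may be uniform $B$-subsets, $B$ draws with replacement, or Bernoulli samples with inclusion probability $B/n$. We take $\xi_t=1$ until Section 5.

Let $w^*$ be an *interpolating minimum*: $\nabla\ell_i(w^*)=0$ and $H_i=\nabla^2\ell_i(w^*)\succeq0$ for every $i$. Assume $H=\frac1n\sum_iH_i\ne0$. The linearized dynamics fix $\ker H$, so we restrict all matrices to $N=\operatorname{range}H$, and put $m=\dim N$.

**Definition 1 (Linearized dynamics).** Let $\hat H_t=\frac{\xi_t}B\sum_{i\in\mathcal S_t}H_i$, and set

$$P_k(\eta)=(I-\eta\hat H_k)\cdots(I-\eta\hat H_1),\qquad \gamma(\eta)=\lim_{k\to\infty}\frac1k\,\mathbb E\log\|P_k(\eta)\|\in[-\infty,\infty).$$

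We call $\eta$ *almost surely stable* if $\gamma(\eta)\le0$. The onset of instability is $\eta_{\rm as}=\inf\{\eta>0:\gamma(\eta)>0\}$.

By the multiplicative ergodic theorem, $\gamma<0$ gives almost-sure exponential convergence. Likewise, $\gamma>0$ gives almost-sure exponential divergence from almost every starting point. If any positive moment of $\|P_k\|$ stays bounded, then $\gamma\le0$. Necessary conditions for almost-sure stability therefore apply to every moment-based notion too.

## 3 The Role of Hessian Geometry in Almost-Sure Instability

### 3.1 The Curvature Ratio

**Definition 2 (Curvature ratio).** Let $S$ be the least number such that

$$\mathbb E[\hat H\otimes\hat H]\preceq\tfrac S2\,(H\otimes I+I\otimes H).\tag{2}$$

With $\rho=\mathbb E\operatorname{rank}\hat H$, define

$$M=\max\Big\{\lambda_1(H),\ \frac{\operatorname{tr}H}{\rho}\Big\},\qquad \theta=\frac MS .$$

The mean-square threshold is $\eta_{\rm ms}=2/S$ (Mulayoff & Michaeli, 2024). Thus $\theta$ measures how much of $S$ is accounted for by the two usual measures of sharpness.

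The ratio can be bounded without knowing how the Hessians are aligned. Let $R\le\max_i\|H_i\|$ be the least number with $\frac1n\sum_iH_i^2\preceq RH$. Let $r$ be the average rank of the $H_i$, and put

$$\kappa=\frac{rR}{\operatorname{tr}H}\ge1 .$$

This is at most the ratio of the largest to the average nonzero per-sample eigenvalue. For scalar regression with squared loss, $H_i=x_ix_i^T$, where $x_i$ is the gradient of the model at sample $i$. Then $\kappa\le\max_i\|x_i\|^2/\operatorname{mean}_i\|x_i\|^2$. Appendix A.1 shows that

$$\max\Big\{\lambda_1(H),\frac{\operatorname{tr}H}{rB}\Big\}\le M\le S\le\lambda_1(H)+\frac RB,\qquad\text{so}\qquad\frac1{1+\kappa}\le\theta\le1.\tag{3}$$

**Large batches:** For any Hessians, $\theta\to1$ as $R/(B\lambda_1(H))\to0$.

**Small batches:** For rank-one Hessians of equal norm, $\theta\to1$ as $B\lambda_1(H)/\operatorname{tr}H\to0$. For such Hessians, $\theta\ge1/2$ at every batch size.

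### 3.2 The Sum Rule

**Theorem 1.** *Let $\hat H_t$ be any i.i.d. bounded positive semidefinite matrices with mean $H\neq0$. Then $\gamma(\eta)<0$ for $0<\eta<\eta_{\rm ms}$. The remaining stable set $E=\{x>2:\gamma(x/S)\le0\}$ satisfies*

$$\int_E\frac{x-2}{x(x-1)}\,dx\ \le\ 2\log\frac1\theta.\tag{4}$$

*Consequently, with $K(\theta)=(1+\sqrt{1-\theta^2})/\theta^2$,*

$$\int_{\{\eta>\eta_{\rm ms}:\ \gamma(\eta)\le0\}}\frac{d\eta}\eta\le\log K(\theta)\qquad\text{and}\qquad\eta_{\rm ms}\le\eta_{\rm as}\le K(\theta)\,\eta_{\rm ms}.$$

All proofs are in Appendix A. By (3), $K\le2(1+\kappa)^2$, regardless of $d$, $n$, $B$ and the condition number. For rank-one Hessians of equal norm, $K\le4+2\sqrt3<7.5$. In both regimes of Section 3.1, $\eta_{\rm as}/\eta_{\rm ms}\to1$ uniformly over all arrangements of the data.

A minimum that remains stable while the learning rate is raised from $0$ to $\eta$ must therefore be flat.

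**Corollary 1.** *If $0<\eta\le\eta_{\rm as}$, then*

$$\lambda_1(H)\le\frac{4(1+\kappa)}\eta,\qquad\operatorname{tr}H\le\frac{4(1+\kappa)\,rB}\eta,\qquad\lambda_1(H)\le\frac2\eta\Big(1+\sqrt{\eta R/B}\Big).$$

A version of (4) also holds along individual data orders, including random reshuffling. It is stated after the proof of Theorem 1.

#### 3.2.1 Comparison to prior work

The stochastic divergence condition of Dexter et al. (2024) is $\lambda_1(H)>\frac\sigma\eta(\frac nB-1)^{-1/2}$, where $\sigma$ is their coherence measure. Their proof bounds the second moment from below, so it does not determine the behavior of typical runs.

That proof also gives $\lambda_1(H)\le\sigma\max_i\|H_i\|/n$. For rank-one Hessians of equal norm, their condition thus requires $\eta\operatorname{tr}H/B>\sqrt{n/B}$. Corollary 1 shows that almost-sure divergence already sets in by $\eta\operatorname{tr}H/B=8$, whatever the coherence. This covers the regime $B\ll n$, in which they leave optimality open.

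Wu & Su (2023) obtain $\operatorname{tr}H\le2/\eta$ for squared loss and $B=1$ from mean-square stability. Corollary 1 is a counterpart for sample paths. Chemnitz & Engel (2024) identify $\gamma$ as the quantity that matters for the nonlinear dynamics, and Theorem 1 supplies geometric control of its sign.

### 3.3 Optimality of Theorem 1

One might hope to remove the dependence on $\theta$, to replace the measure bound by a single threshold, or to find an exact criterion. Each of these is impossible.

**Theorem 2.**

*(i) There are problems with $d=B=1$ and $\theta=1/\kappa\to0$ for which*

$$\eta_{\rm as}/\eta_{\rm ms}=(3/2-o(1))\,\theta^{-2},\qquad \eta_{\rm as}\lambda_1(H)=(3-o(1))\,\kappa .$$

*(ii) For every $B\ge3$ there is a problem with $\kappa=1$, $\theta\ge B/(B+1)$ and $\eta_{\rm ms}\le2$, such that $\gamma<0$ on an open interval containing $\eta=B$.*

*(iii) No algorithm decides, given rational matrices $H_i\succeq0$ and $B=\eta=1$, whether $\gamma<0$ or $\gamma>0$.*

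By part (i), the bound $K(\theta)\sim2\theta^{-2}$ and the bound $4(1+\kappa)$ are both asymptotically within a factor $4/3$ of the best possible. Part (iii) adapts the link between matrix mortality and Lyapunov exponents (Tsitsiklis & Blondel, 1997) to the symmetric Jacobians of SGD.

## 4 Linearized SGD with a Complex Learning Rate

Theorem 1 rests on two lemmas. Call a subharmonic function $F:\mathbb C\to[-\infty,\infty)$ *$\theta$-admissible* if

- (a) $F\le0$ on the disk $|x-1|\le1$;
- (b) $F(x)\le\log(1+|x|)+C$ for some constant $C$;
- (c) $F(-s)=\theta s+o(s)$ as $s\downarrow0$.

Let $u$ be a unit top eigenvector of $H$, and define

$$F_k(x)=\begin{cases}\dfrac1k\,\mathbb E\log|u^TP_k(x/S)\,u|&\text{if }M=\lambda_1(H),\\[2mm]\dfrac1{k\rho}\,\mathbb E\log|\det P_k(x/S)|&\text{otherwise.}\end{cases}$$

Taking $c=1$ in the first case and $c=m/\rho$ in the second, we have

$$\limsup_{k\to\infty}F_k(x)\le c\,\gamma(x/S)\qquad(x>0).\tag{5}$$

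**Lemma 1.** *In the setting of Theorem 1, every $F_k$ is $\theta$-admissible. Moreover, $\mathbb E\|P_k(\eta)\|_F^2$ decays exponentially when $0<\eta S<2$.*

It is essential that (a) holds exactly at every finite $k$. An error of order $1/k$, which a spectral radius bound would leave, would destroy the information in (c). We avoid this error by bounding the numerical radius.

**Lemma 2.** *Let $F$ be $\theta$-admissible, and let $d\mu=\frac{x-2}{x(x-1)}dx$ on $(2,\infty)$.*

*(i) If $0\le\tau<\theta$, then $\mu\{x>2:F(x)\le\tau\}\le2\log\frac1{\theta-\tau}$.*

*(ii) Suppose $\theta<1$, $x_0>2$, $\Gamma\ge1$, and $F(x_0e^\omega)\le F(x_0)+\Gamma|\omega|$ for all $\omega\in\mathbb C$. Then*

$$\Big(1-\frac2{x_0}\Big)F(x_0)\ge\Big(\theta-\frac2{x_0}\Big)\log(x_0-1)-(1-\theta)\log\frac{2e(1+\Gamma)}{1-\theta}.$$

## 5 Where Nonlinear SGD Can Converge

### 5.1 Removing the Stable Windows

Theorem 1 fixes a minimum and varies $\eta$. In training, $\eta$ is fixed and SGD chooses among many minima, some of which may have a stable window at that value. By Theorem 2(ii), a statement about all minima requires some protection against such coincidences.

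**Definition 3 (Jitter).** For $\Gamma\ge1$, a *$\Gamma$-jitter* is a bounded positive random variable $\xi$ with mean one and bounded density, such that $|\mathbb E[\xi/(\xi-a)]|\le\Gamma$ for all $a\in\mathbb C\setminus\mathbb R$.

For example, the semicircle law on $[1-\delta,1+\delta]$, $0<\delta<1$, has Cauchy transform bounded by $2/\delta$. It is a jitter with $\Gamma=3+2/\delta$ and $\mathbb E\xi^2=1+\delta^2/4$.

Let the $\xi_t$ in (1) be i.i.d. copies of $\xi$, independent of the batches. This multiplies $S$ by $\mathbb E\xi^2$ and leaves $M$ unchanged. Hence $1/((1+\kappa)\mathbb E\xi^2)\le\theta<1$.

**Theorem 3.** *Use a $\Gamma$-jitter, and let $x_*(\theta,\Gamma)$ be the unique solution $x>2/\theta$ of*

$$\Big(\theta-\frac2x\Big)\log(x-1)=(1-\theta)\log\frac{2e(1+\Gamma)}{1-\theta}.\tag{6}$$

*Then $\gamma(\eta)<0$ if $0<\eta S<2$, and $\gamma(\eta)>0$ if $\eta S>x_*$. We always have $x_*\le1+(2e(1+\Gamma))^{2/\theta}$, and $x_*\to2$ as the right side of (6) tends to zero.*

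Exponential dependence on $\kappa$ is unavoidable here. Take $d=1$, one uniform sample per step, and $\xi\in[\frac12,\frac32]$. Let $\eta=2^{n-2}$, $H_1=1$, and $H_i=1/\eta$ for $2\le i\le n$. Then $\kappa\le n$ and $\eta\lambda_1(H)\ge2^{n-2}/n$, but $n\gamma\le\log(3\eta/2)-(n-1)\log2<0$.

### 5.2 Avoidance of Sharp Minima

Let $\mathcal Z=\{w:\nabla\ell_i(w)=0\text{ for all }i\}$. An interpolating minimum $w^*$ with $H\ne0$ is *regular* if:

- near $w^*$, the set $\mathcal Z$ is a $C^1$ manifold whose tangent space at $w^*$ is $\ker H$; and
- no proper nonzero subspace of $N$ is invariant under all the $H_i$.

For squared loss, it suffices that the gradients $x_i$ are linearly independent and do not split into two mutually orthogonal groups. Chemnitz & Engel (2024) also make both of these assumptions.

**Theorem 4.** *Consider the nonlinear iteration (1) with $B<n$.*

*(i) Let $w^*$ be regular. Suppose that a jitter is used, or that $\xi\equiv1$ and every possible $I-\eta\hat H$ is invertible. If $\gamma(\eta)>0$, then $w^*$ has a neighborhood $U$ that SGD leaves almost surely from every starting point in $U\setminus\mathcal Z$. If $\eta S<2$, then SGD converges to a point of $\mathcal Z$ near $w^*$ with probability tending to one as $w_0\to w^*$.*

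*(ii) Use a $\Gamma$-jitter and an independent initialization with a density. Almost surely, if SGD converges to a regular minimum, then $\eta S\le x_*(\theta,\Gamma)$ at that minimum. In particular, the limit satisfies*

$$\lambda_1(H)\le\frac{C^{1+\kappa}}\eta,\qquad\operatorname{tr}H\le\frac{C^{1+\kappa}\,rB}\eta,$$

*where $C$ depends only on the law of $\xi$.*

Part (i) is a mini-batch analogue of the theorem of Chemnitz & Engel. In part (ii), all curvature quantities are evaluated at the random limit.

## 6 Conclusion

The almost surely stable learning rates of SGD obey a sum rule that holds for every arrangement of the per-sample Hessians. When $\kappa$ is bounded, it shows that the flatness bounds of mean-square theory describe typical runs up to constant factors, apart from stable windows of bounded total logarithmic length. Jitter removes the distant windows. Several questions remain open:

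- What is the largest value of $\eta_{\rm as}/\eta_{\rm ms}$ for rank-one Hessians of equal norm?
- Can regularity be dropped from Theorem 4?
- Is there a similar sum rule for momentum methods?
- How large is $\theta$ in trained networks? It may be small when per-sample spectra are widely spread, and our bounds then weaken.

## A Proofs

### A.1 Proof preliminaries

We use the following published results.

**Fact 1** (Berger's inequality; see Pearcy, 1966). For an operator $T$ on a complex Hilbert space, let $\nu(T)=\sup_{\|X\|=1}|\langle X,TX\rangle|$. Then $\nu(T^k)\le\nu(T)^k$.

**Fact 2** (Ransford, 1995). A subharmonic function that is bounded above near an isolated singularity extends subharmonically across it. A subharmonic function on a domain is nonpositive if its upper limit is nonpositive at every boundary point, including $\infty$ when the domain is unbounded.

**Fact 3** (Furstenberg & Kifer, 1983; Benoist & Quint, 2016, Chapter 4). Let $J_t$ be i.i.d. invertible real matrices with $\mathbb E\log\max(\|J\|,\|J^{-1}\|)<\infty$. Suppose that no proper nonzero subspace is almost surely invariant. Then $\frac1k\mathbb E\log\|J_k\cdots J_1v\|$ converges to the top Lyapunov exponent, uniformly over unit vectors $v$.

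**Fact 4.** The direct product of two free groups of rank two has a finitely generated subgroup with undecidable membership problem (Mihailova, 1958). The free group of rank two embeds in $SO(3,\mathbb Q)$ (Świerczkowski, 1994).

**Proof of (3).** The first inequality follows from $\rho\le rB$.

Testing (2) on $u\otimes u$ gives $\lambda_1(H)^2\le\mathbb E(u^T\hat Hu)^2\le S\lambda_1(H)$. Testing it on the vectorized identity gives

$$\mathbb E\operatorname{tr}\hat H^2\le S\operatorname{tr}H.\tag{7}$$

Cauchy–Schwarz gives $(\operatorname{tr}H)^2\le\rho\,\mathbb E\operatorname{tr}\hat H^2$. Hence $M\le S$.

For each sampling scheme, $\mathbb E\hat H^2=aH^2+\frac bn\sum_iH_i^2$ with $a\le1$ and $0\le b\le1/B$. Indeed, Bernoulli sampling has $a=1$ and $b=\frac1B-\frac1n$. The other two have $a=1-b$, with $b=\frac1B$ or $b=\frac{n-B}{B(n-1)}$. Thus $\mathbb E\hat H^2\preceq(\lambda_1(H)+R/B)H$. The upper bound on $S$ now follows from $A\otimes A\preceq\frac12(A^2\otimes I+I\otimes A^2)$ for symmetric $A$. Finally, $R/B=\kappa\operatorname{tr}H/(rB)\le\kappa M$. ∎

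### A.2 Proofs

**Proof of Theorem 1.** The first claim follows from Lemma 1 and Jensen's inequality.

Fix $\tau\in(0,\theta)$ and let $E_k=\{x>2:F_k(x)\le\tau\}$. By (5), every point of $E$ lies in $E_k$ for all large $k$. Fatou's lemma, Lemma 1 and Lemma 2(i) give

$$\mu(E)\le\liminf_k\mu(E_k)\le2\log\frac1{\theta-\tau}.$$

Letting $\tau\downarrow0$ proves (4).

For $x\ge2$ we have $\mu((2,x))=\log\frac{x^2}{4(x-1)}$. Therefore

$$\mu((2,x))\le2\log\frac1\theta\iff\theta x\le2\sqrt{x-1}\iff x\le2K(\theta).\tag{8}$$

The density of $\mu$ relative to $dx/x$ is increasing. Among sets of logarithmic length at least $l$, the interval $(2,2e^l)$ therefore has the least $\mu$-measure. Hence $\int_Edx/x\le\log K(\theta)$. The bound on $\eta_{\rm as}$ follows because $(2,S\eta_{\rm as})\subset E$. ∎

*Remark (arbitrary data orders).* Let $\hat H_t\succeq0$ be a deterministic sequence on $N$, with norms at most $S$, ranks at most $\rho$, and running averages converging to $H$. Define $\theta$ using these bounds, and put $\gamma=\limsup\frac1k\log\|P_k\|$. Then (4) still holds. Indeed, $\|I-x\hat H_t/S\|\le1$ for $|x-1|\le1$. So the functions $F_k$, without expectations, are $\theta_k$-admissible with $\theta_k\to\theta$, and the proof above applies.

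**Proof of Corollary 1.** Put $x=\eta S$. If $x\le2$, then $\eta M\le2$ and all claims follow from (3). Otherwise, (8) gives $(\eta M)^2\le4(x-1)$.

Inserting $x\le(1+\kappa)\eta M$ yields $\eta M\le4(1+\kappa)$, which proves the first two bounds. Inserting $x\le\eta\lambda_1(H)+\eta R/B$ and $M\ge\lambda_1(H)$ yields $(\eta\lambda_1(H)-2)^2\le4\eta R/B$, which proves the third. ∎

**Proof of Theorem 2.** In (i) and (iii), one uniform sample is drawn at each step.

(i) Let $H_i=\sin^{-2}\frac{(2i-1)\pi}{4n}$. Then $\prod_i(1-\eta H_i)=T_n(1-2\eta)$, where $T_n$ is the Chebyshev polynomial. Hence $\gamma(\eta)=\frac1n\log|T_n(1-2\eta)|$ and $\eta_{\rm as}=1$.

From $T_n'(1)=n^2$ and $T_n''(1)=n^2(n^2-1)/3$, we get $\sum H_i=2n^2$ and $\sum H_i^2=4n^2(2n^2+1)/3$. Thus

$$M=\lambda_1(H)=2n,\qquad S=R=\frac{2(2n^2+1)}3,\qquad\theta=\frac1\kappa=\frac{3n}{2n^2+1}.$$

Both claims follow as $n\to\infty$.

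(ii) Take $d=1$, $n>B$, all $H_i=1$, and Bernoulli sampling. By (3), $1\le M\le S\le1+1/B$. We have $\gamma(\eta)=\mathbb E\log|1-\eta|\mathcal S|/B|$. Since $|\mathcal S|=1$ with positive probability, $\gamma(\eta)\to-\infty$ as $\eta\to B$.

(iii) By Fact 4, there is a group $G=\langle g_1,\dots,g_p\rangle\subset SO(3,\mathbb Q)^2$ for which membership of a given $g\in SO(3,\mathbb Q)^2$ is undecidable. View these elements as block-diagonal $6\times6$ matrices. Their traces are at least $-2$.

Put $g_0=I$. On $\mathbb R\oplus\mathbb R^{6\times6}\oplus\mathbb R^{6\times6}$, define symmetric orthogonal maps and two vectors by

$$Q_j(t,X,Y)=(t,\,g_jY,\,g_j^TX)\quad(0\le j\le p),\qquad a=(3,g,0),\quad b=(2,-I,0).$$

Let $Q$ be a product of the $Q_j$, possibly empty. If its length is odd, then $\langle a,Qa\rangle=9$, $\langle b,Qb\rangle=4$ and $\langle a,Qb\rangle=6$. If its length is even, then $Q$ multiplies the $X$ component by some $W\in G$, and every $W\in G$ occurs. The three inner products are then

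$$9+\operatorname{tr}W>0,\qquad4+\operatorname{tr}W>0,\qquad6-\operatorname{tr}(g^TW).$$

The last vanishes exactly when $W=g$.

Let $n=p+4$. Let $J_1,\dots,J_{n-1}$ be the $Q_j$ together with the orthogonal projections onto $a$ and $b$. Let $q$ be a common denominator of their entries, and put $J_n=-(2q)^nI$. The matrices $H_i=I-J_i$ are rational and positive semidefinite, and $H\succ0$.

By the inner products above, some product of the $J_i$ is zero if and only if $g\in G$. In that case $\gamma=-\infty$. Otherwise, a product of length $k$ containing $j$ copies of $J_n$ is $(2q)^{nj}q^{-k}$ times a nonzero integer matrix. Since $\mathbb Ej=k/n$, we get $\gamma\ge\log2$. Deciding the sign of $\gamma$ would therefore decide membership in $G$. ∎

**Proof of Lemma 1.** Let $|x-1|\le1$ and $z=x/S$, so that $\Delta=2\operatorname{Re}z-S|z|^2\ge0$. Put $J=I-z\hat H$. On complex $m\times m$ matrices with the Frobenius inner product, define $TX=\mathbb E[JXJ^*]$. By independence, $T^kX=\mathbb E[P_kXP_k^*]$, where $P_k=P_k(z)$.

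For Hermitian $X\succeq0$, inequality (2) reads $\mathbb E\operatorname{tr}(X\hat HX\hat H)\le S\operatorname{tr}(XHX)$. Hence

$$0\le\langle X,TX\rangle=\|X\|_F^2-2\operatorname{Re}z\,\operatorname{tr}(XHX)+|z|^2\,\mathbb E\operatorname{tr}(X\hat HX\hat H)\le\nu_0\|X\|_F^2,$$

where $\nu_0=1-\Delta\lambda_{\min}(H)\le1$.

For a general $X$, take a singular value decomposition $X=\sum_is_ip_iq_i^*$. Set $X_1=\sum_is_ip_ip_i^*$ and $X_2=\sum_is_iq_iq_i^*$. Then

$$\langle X,TX\rangle=\mathbb E\sum_{i,j}s_is_j\,(p_i^*Jp_j)\,\overline{(q_i^*Jq_j)}.$$

By Cauchy–Schwarz, $|\langle X,TX\rangle|^2\le\langle X_1,TX_1\rangle\langle X_2,TX_2\rangle$. So $\nu(T)\le\nu_0$. Applying Fact 1 and testing on $uu^T$ and $I$ gives

$$\mathbb E|u^TP_ku|^2\le\nu_0^k\le1,\qquad\mathbb E\|P_k\|_F^2\le m\nu_0^k.$$

The second bound proves the claimed decay, since $\nu_0<1$ for real $x\in(0,2)$. The first bound and Jensen's inequality prove (a) when $M=\lambda_1(H)$. In the determinant case $F_k=F_1$, and (7) gives

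$$\mathbb E\log|\det J|^2\le\mathbb E\operatorname{tr}(J^*J-I)\le-\Delta\operatorname{tr}H\le0.$$

Next, if $\|\hat H\|\le\Lambda$, then for all complex $z$,

$$|u^TP_k(z)u|\le(1+\Lambda|z|)^k,\qquad|\det(I-z\hat H)|\le(1+\Lambda|z|)^{\operatorname{rank}\hat H}.$$

This proves (b). For fixed $k$, uniformly over the batches,

$$u^TP_k(z)u=1-z\sum_{t\le k}u^T\hat H_tu+O(|z|^2),\qquad\det(I-z\hat H)=1-z\operatorname{tr}\hat H+O(|z|^2).$$

This proves (c). Finally, $F_k$ is an average of logarithms of moduli of polynomials, and these are locally uniformly bounded above. Hence $F_k$ is subharmonic. ∎

**Proof of Lemma 2.** (i) By inner regularity, it suffices to bound $\mu(A)$ for a compact set $A\subset(2,\infty)$ on which $F\le\tau$.

Use the coordinate $y=1-2/x$. It sends the exterior of the disk in (a) to the half-plane $\operatorname{Re}y>0$. The points $x=0,2,\infty$ go to $y=\infty,0,1$, and $A$ goes to a compact set $A'\subset(0,1)$. On $\Omega=\{\operatorname{Re}y>0\}\setminus A'$, define the holomorphic function

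$$\Phi(y)=y\exp\int_{A'}\frac{t\,dt}{t^2-y^2}.$$

We claim that $\operatorname{Re}\Phi>0$ on $\Omega$. This is clear for real $y$. For $\operatorname{Im}y>0$, the integrand has positive imaginary part, and

$$\int_0^\infty\operatorname{Im}\frac t{t^2-y^2}\,dt=\frac\pi2-\arg y.$$

So $0<\arg\Phi(y)<\pi/2$. The case $\operatorname{Im}y<0$ follows by conjugation.

The substitution $t=1-2/x$ gives $1-t^2=4(x-1)/x^2$, and hence $2t\,dt/(1-t^2)=d\mu(x)$. Therefore

$$\phi:=\Phi(1)=e^{-\mu(A)/2}.$$

Now consider

$$W(y)=F\Big(\frac2{1-y}\Big)+\log\left|\frac{\Phi(y)-\phi}{\Phi(y)+\phi}\right|-2\tau\operatorname{Re}\frac1{1+y}.$$

This function is subharmonic on $\Omega\setminus\{1\}$, and its last two terms are nonpositive. Near $y=1$, the first term is at most $-\log|y-1|+O(1)$ by (b), and the second is at most $\log|y-1|+O(1)$. So $W$ extends across $1$.

On the imaginary axis and at $\infty$, the upper limit of $W$ is nonpositive, by (a) and upper semicontinuity of $F$. At $t\in A'$, it is at most $\tau-2\tau/(1+t)\le0$. Fact 2 gives $W\le0$ on $\Omega$.

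Let $y\to+\infty$ along the real axis. Then $\Phi(y)=y+O(1/y)$, and (c) gives

$$W(y)=\frac{2(\theta-\phi-\tau)}y+o(1/y).$$

Thus $\phi\ge\theta-\tau$, which is the claim.

(ii) Put $\epsilon=1-\theta$, $t=\epsilon/(2(1+\Gamma))\le\frac12$, and $q=1/(x_0-1)\in(0,1)$. The hypothesis and (c) imply that $F(x_0)$ is finite. By (a), (b) and Fact 2,

$$V(\zeta)=F(1+1/\zeta)+\log|\zeta|$$

extends to a nonpositive subharmonic function on the unit disk.

Let $b=(\zeta-q)/(1-q\zeta)$ and $x=1+1/\zeta$. Direct calculation gives

$$\frac x{x_0}=\frac{1+b}{1+b/q},\qquad\frac\zeta q=\frac{1+b/q}{1+qb}.$$

The function $\log(1+\cdot)$ is $2$-Lipschitz on the disk of radius $\frac12$. On the circle $|b|=qt$, both ratios therefore have logarithms of modulus at most $2t$. On this circle,

$$V\le F(x_0)+\log q+2(1+\Gamma)t=-D,\qquad D:=\log(x_0-1)-F(x_0)-\epsilon.$$

The maximum principle on $qt<|b|<1$ gives

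$$V(\zeta)\le D\,\frac{\log|b|}{\log(1/(qt))}.$$

Take $\zeta=-1/(1+s)$ with $s\downarrow0$. Then $V=-\epsilon s+o(s)$ by (c), and $\log|b|=-(1-2/x_0)s+o(s)$. Hence

$$\Big(1-\frac2{x_0}\Big)D\le\epsilon\log\frac{x_0-1}t.$$

Substituting $D$ and $t$, and using $(1-2/x_0)\epsilon\le\epsilon$, proves the claim. ∎

**Proof of Theorem 3.** Stability for $\eta S<2$ is contained in Theorem 1. For instability, we verify the hypothesis of Lemma 2(ii).

For complex $(\alpha,\beta)\ne(0,0)$, let $\psi(\omega)=\mathbb E\log|\alpha+\beta e^\omega\xi|$. We claim that $\psi$ is $\Gamma$-Lipschitz. This is immediate if $\alpha\beta=0$. Otherwise, $\psi$ is continuous because $\xi$ has a bounded, compactly supported density. Outside a discrete family of lines, $a=-\alpha e^{-\omega}/\beta$ is nonreal, and $|\nabla\psi|=|\mathbb E[\xi/(\xi-a)]|\le\Gamma$. This proves the claim.

In the determinant case, condition on the batch. Then $\mathbb E_\xi\log|\det(I-x_0e^\omega\hat H/S)|$ is a sum of $\operatorname{rank}\hat H$ such functions. So $\omega\mapsto F_k(x_0e^\omega)$ is $\Gamma$-Lipschitz.

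In the other case, replace $x_0$ by $x_0e^\omega$ in the $k$ factors of $P_k$, one at a time. At each stage, the matrix element is a polynomial in $\xi_1,\dots,\xi_k$ that is affine in each variable and has constant term one. It is thus almost surely nonzero, and the logarithm of its modulus is integrable. Condition on the batches and on all jitters except the one in the factor being changed. The claim shows that the expected logarithm changes by at most $\Gamma|\omega|$. Summing over the factors and dividing by $k$ gives the same Lipschitz bound for $F_k$.

The left side of (6) increases from $0$ to $\infty$ on $[2/\theta,\infty)$. If $\eta S>x_*$, Lemma 2(ii) therefore bounds $F_k(\eta S)$ below by a positive number independent of $k$. By (5), $\gamma(\eta)>0$.

Finally, let $C_0=2e(1+\Gamma)$. The right side of (6) is at most $\log C_0$. At $x=1+C_0^{2/\theta}\ge4/\theta$, the left side is at least $\log C_0$. This proves the bound on $x_*$. If the right side tends to zero, then $\theta\to1$. At each fixed $x>2$, the left side then has a positive limit, so $x_*\to2$. ∎

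**Proof of Theorem 4.** *Step 1: a normal coordinate.* Translate so that $w^*=0$, and let $\Pi$ be the orthogonal projection onto $N$. Near $0$, the set $\mathcal Z$ is the graph of a $C^1$ map $\varphi:\ker H\to N$ with $\varphi(0)=0$ and $D\varphi(0)=0$. Define

$$v(w)=\Pi w-\varphi(w-\Pi w).$$

Locally, $v$ vanishes exactly on $\mathcal Z$. Also $Dv(0)=\Pi$ and $w-v(w)\in\mathcal Z$. The last property gives $\nabla\ell_i(w)=H_iv(w)+o(\|v(w)\|)$ as $w\to0$. Consequently, for each fixed $k$ and uniformly over batches and jitters,

$$v(w_k)=P_k\,v(w_0)+o(\|v(w_0)\|),\qquad\max_{t\le k}\|w_t-w_0\|=O(\|v(w_0)\|)\qquad(w_0\to0).\tag{9}$$

*Step 2: a small-ball bound.* We claim that, for $w_0\notin\mathcal Z$ near $0$,

$$\mathbb P\big(\|v(w_1)\|\le s\|v(w_0)\|\big)\le Cs\qquad\text{for all }s>0.\tag{10}$$

Without jitter, this follows from (9) and invertibility of the finitely many Jacobians.

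With jitter, let $\bar\xi$ be an upper bound for $\xi$. Fix the batch, with gradient $g$ at $w_0$ and Hessian $A$ at $0$, and write $v=v(w_0)$. The function

$$f(\xi)=\langle v,\,v(w_0-\eta\xi g)\rangle/\|v\|^2$$

has $f(0)=1$ and $f'=-a+o(1)$ uniformly on $[0,\bar\xi]$, where $a=\eta v^TAv/\|v\|^2$. Shrink the neighborhood so that the error is at most $1/(8\bar\xi)$.

If $a\le1/(4\bar\xi)$, then $f\ge\frac12$. Otherwise $f'\le-1/(8\bar\xi)$, so $\{|f|\le s\}$ has length at most $16\bar\xi s$. Since $\xi$ has bounded density, (10) follows in both cases.

We also have $\|v(w_1)\|\le C\|v(w_0)\|$. Hence the increments of $\log\|v(w_t)\|$ have uniformly bounded conditional second moments near $0$.

*Step 3: escape.* Suppose $\gamma>0$. Since $B<n$, the span of the possible batch Hessians contains every $H_i$. Regularity thus gives the irreducibility required in Fact 3. Its moment condition follows from invertibility or from the bounded density. Choose $k$ such that $\mathbb E\log\|P_ke\|\ge2$ for all unit $e\in N$.

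There is then an open neighborhood $U$ of $0$ such that

$$\mathbb E\log\frac{\|v(w_k)\|}{\|v(w_0)\|}\ge1\qquad\text{for all }w_0\in U\setminus\mathcal Z.\tag{11}$$

If not, take violating starting points that tend to $0$, with $v(w_0)/\|v(w_0)\|\to e$, and run them with the same randomness. By (9), the logarithms converge almost surely to $\log\|P_ke\|$. They are bounded in $L^2$ by Step 2. Their expectations therefore converge to a number at least $2$, a contradiction.

Shrink $U$ so that $v$ is bounded on it and Step 2 applies for $k$ steps from it. Start in $U\setminus\mathcal Z$. If $w_0,w_k,\dots,w_{jk}\in U$, let $Y_j$ be the increment of $\log\|v\|$ between times $jk$ and $(j+1)k$. Otherwise let $Y_j=1$.

By (11) and Step 2, the $Y_j$ have conditional means at least one and bounded conditional variances. The martingale strong law gives $\sum_jY_j=+\infty$ almost surely. Since $v$ is bounded on $U$, the trajectory leaves $U$.

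*Step 4: convergence.* Suppose $\eta S<2$. By Lemma 1 and (9), there are $k$ and an arbitrarily small ball $U$ about $0$ on which $\mathbb E\|v(w_k)\|\le\frac12\|v(w_0)\|$.

Stop at the first multiple of $k$ at which the iterate lies outside $U$. The expected sum of $\|v(w_{jk})\|$ before stopping is at most $2\|v(w_0)\|$. By (9), the expected path length is $O(\|v(w_0)\|)$. Markov's inequality shows that the probability of stopping tends to zero as $w_0\to0$. On the complementary event, the path almost surely has finite length and $v(w_t)\to0$. This proves (i).

*Step 5: all regular minima at once.* We first show that every $w_t$ has a density. For a fixed batch and a fixed $w$, the Jacobian determinant of the update is a polynomial in $\xi$ with constant term one. By Fubini's theorem, for almost every $\xi$ this determinant is nonzero at almost every $w$. By the inverse function theorem, such a $C^1$ map pulls null sets back to null sets. The claim follows by induction.

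Cover the regular minima with $\gamma>0$ by the neighborhoods from Step 3, and extract a countable subcover $(U_j)$. Each $U_j\cap\mathcal Z$ is a null set, so almost surely no iterate lies in any of them. By Step 3 and the Markov property, there is almost surely no pair $(j,T)$ with $w_t\in U_j$ for all $t\ge T$.

Hence, almost surely, any regular limit has $\gamma(\eta)\le0$. Theorem 3 then gives $\eta S\le x_*$ at that limit. The final bounds follow from $M\le S$, $\rho\le rB$ and $1/\theta\le(1+\kappa)\mathbb E\xi^2$. ∎
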